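# MINRES INSIDE THE SPECTRUM: A LIMITING ABSORPTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the shift $\delta$ lies in a dense part of the spectrum of a symmetric $A$, bounds based on a spectral gap say nothing about MINRES on $(A-\delta I)x=b$. If the spectrum is continuous, there may be no solution at all. We identify what the iterates $x_k$ approach. Assume exact arithmetic, and let $A$ be any bounded self-adjoint operator for which the Lanczos process started from $b$ does not terminate. For every vector $c$ and almost every $\delta$, we show that $c^Tx_k$ converges to the real part of $c^T(A-(\delta+i0)I)^{-1}b$. One extra vector update per iteration supplies the imaginary part, and hence the outgoing solution, with no absorption parameter to choose. For almost every $\delta$, the product $\|x_k\|\|r_k\|$ tends to $\pi\rho(\delta)/\sqrt3$, where $\rho$ is the spectral density of $b$. Within the set where $\rho>0$, CG diverges almost everywhere, while the shifts at which step $k$ of MINRES fails to increase $\|x_k\|$ have measure tending to zero. These results follow from nonasymptotic estimates that also hold for every symmetric matrix, with constants independent of dimension and conditioning.

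**Key words.** minimum residual method, conjugate gradient method, MINRES, CG, SYMMLQ, indefinite system, backward error, limiting absorption principle, spectral density

## 1. Introduction

For positive-definite systems, Fong and Saunders [7] proved that the iterates of MINRES [15] have increasing norms and decreasing backward errors $\|r_k\|/\|x_k\|$. Liu and Roosta [13] showed that the norms increase for any symmetric matrix until nonpositive curvature is met. The last experiments in [7] go well past that point. They concern

$$(A-\delta I)x=b \tag{1.1}$$

with $\delta$ inside the spectrum of a large matrix. Over long runs, $\|x_k\|$ still rose at 83–90% of the steps and the backward error fell at 91–98% of them. The explanation offered was heuristic.

We ask what MINRES is computing during such a run. Until individual eigenvalues near $\delta$ are resolved, the natural model is an operator with continuous spectrum. Then (1.1) typically has no solution in the underlying Hilbert space. In wave problems one seeks instead the *outgoing solution*, the limit of $(A-(\delta+i\tau)I)^{-1}b$ as the absorption $\tau$ decreases to zero. Its real part is the standing-wave solution.

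We show that unmodified MINRES finds the standing wave, and that a complex iterate $z_k$ with real part $x_k$ finds the outgoing solution. Step $k$ acts like an absorption $\eta_k\le2\|A\|/k$ that MINRES selects by itself. For bounded self-adjoint $A$ and a nonterminating Lanczos process, the results are as follows.

- For each $c$ and almost every $\delta$, $c^Tz_k$ converges to its outgoing value. No assumption is made on the spectrum (Theorem 4.1).
- For almost every $\delta$ at which the spectral density $\rho$ is positive, $\|x_k\|\sim\pi\rho(\delta)/(\sqrt3\|r_k\|)$, the backward error is asymptotic to $\sqrt3\,\eta_k$, and CG [10] diverges. For a random shift in this set, step $k$ increases $\|x_k\|$ with probability tending to one (Theorem 4.2).
- If $\rho(\delta)>0$ and a weighted resolvent is Hölder continuous near $\delta$ with exponent $\alpha<1$, then $b^Tz_k$ converges at the rate $k^{-\alpha}$. For $\alpha<1/2$, so does $z_k$ in the weighted norm (Theorem 4.3). No method based on the Lanczos coefficients has a better exponent (Proposition 4.4).

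For a matrix, convergence is trivial because MINRES terminates. There the content lies in the estimates of section 3 and in Theorem 4.5, which bounds the average number of scales at which the limiting laws can fail.

The scalar $b^Tz_k$ has been studied before, in other language. It satisfies what we recognize as the quadratic boundary condition of Haydock and Nex [9] for densities of states. Its convergence is contained in a theorem of Eichinger, Lukić, and Simanek [6, Thm 1.5] on matrix Christoffel–Darboux kernels, whose proof by rescaling and compactness gives no rate. Theorem 3.1(a) below is a form of the inequality of Killip, Kiselev, and Last [12], which builds on [11]. Quantitative results of a related kind, expressed through logarithmic integrals, are due to Bessonov and Denisov [2, 3]. Druskin and Zimmerling [5] treat dense spectra by adding an optimized absorbing condition to the Lanczos matrix.

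What we believe is new is the convergence of the solver's iterates against arbitrary vectors, the laws for their norms, and the explicit estimate of Theorem 3.2 on which the rates and the matrix results depend.

### 1.1. Notation

$A$ is a bounded symmetric operator on a real Hilbert space $\mathcal H$, possibly finite-dimensional. We take $\|b\|=1$, $\delta\in\mathbb R$, $B\equiv A-\delta I$, and $x_0=0$, and we assume exact arithmetic. The product $u^Tv$ is extended bilinearly to complex vectors, and $\|\cdot\|$ is the Hermitian norm. The Krylov subspaces are $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$. Their union has dimension $\ell\le\infty$, and we always take $1\le k<\ell$.

Let $\mu$ be the spectral measure of $A$ and $b$. For $\sigma$ in the upper half-plane $\mathbb C_+$, put

$$m(\sigma)\equiv b^T(A-\sigma I)^{-1}b=\int\frac{d\mu(\lambda)}{\lambda-\sigma}.$$

The limit $m(\delta+i0)$ exists and is finite for almost every $\delta$, and $\rho(\delta)\equiv\operatorname{Im}m(\delta+i0)/\pi$ is the density of the absolutely continuous part of $\mu$. "Almost every" refers to Lebesgue measure. Standard facts on boundary values and Hardy spaces are taken from [8].

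The Poisson kernel is $\Pi_\tau(\lambda)=\tau/(\pi(\lambda^2+\tau^2))$. The hyperbolic distance $d=d(\zeta,\omega)$ on $\mathbb C_+$ is given by

$$\cosh d=1+\frac{|\zeta-\omega|^2}{2\operatorname{Im}\zeta\operatorname{Im}\omega},\qquad\text{and it satisfies}\qquad|\zeta-\omega|\le(e^d-1)\operatorname{Im}\omega. \tag{1.2}$$

We use the increasing function $L(t)\equiv t\log(2+1/t)$, with $L(0)=0$. The letter $C$ denotes absolute constants.

## 2. Krylov subspace methods at a real shift

The Lanczos process generates orthonormal vectors $v_0=b,v_1,\dots$ with $Av_j=\beta_jv_{j-1}+\alpha_jv_j+\beta_{j+1}v_{j+1}$, where $v_{-1}=0$ and $0<\beta_j\le\|A\|$ for $1\le j<\ell$. We identify vectors in $\mathcal K_{k+1}$ with their coordinates in $v_0,\dots,v_k$. Let $P_j$ and $Q_j$ solve

$$\beta_ju_{j-1}+(\alpha_j-\delta)u_j+\beta_{j+1}u_{j+1}=0\qquad(j\ge1)$$

with $P_0=1$, $P_1=(\delta-\alpha_0)/\beta_1$, $Q_0=0$, and $Q_1=-1/\beta_1$. Put

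$$p=(P_j)_{j\le k},\qquad q=(Q_j)_{j\le k},\qquad S_k=\|p\|^2,\qquad G_{nj}=P_nQ_j-Q_nP_j.$$

Constancy of the Wronskian gives $G_{n,n+1}=-1/\beta_{n+1}$, and the recurrence gives

$$p^TBx=0,\qquad q^TBx=-b^Tx\qquad(x\in\mathcal K_k). \tag{2.1}$$

Let $U$ be the strictly upper triangular matrix with entries $G_{nj}$, $0\le n<j\le k$. Note that $Ub=0$.

**LEMMA 2.1.**

(a) *$x=-UBx$ for all $x\in\mathcal K_k$.*

(b) *Let $\sigma\in\mathbb C_+$ and $\psi=(B-\sigma I)^{-1}b$, and let $\psi^{[k]}$ be the projection of $\psi$ on $\mathcal K_{k+1}$. Then $m(\delta+\sigma)p-q=(I+\sigma U^T)\psi^{[k]}$.*

*Proof.* (a) For $n<k$, row $n$ of $U$ vanishes up to position $n$ and obeys the recurrence afterward. Applying $B$ to it gives $-1$ in position $n$ and zero in every other position less than $k$. For $n=k$, both sides of (a) have coordinate zero.

(b) Call the right-hand side $u$. Its first coordinate is $m(\delta+\sigma)$. By (a), $x^TBu=x^T(b+\sigma\psi)-\sigma x^T\psi=x^Tb$ for $x\in\mathcal K_k$. These conditions determine $u$, and by (2.1) the left-hand side satisfies them too. □

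### 2.1. CG

If $P_k\ne0$, then (2.1) shows that the CG (Galerkin) iterate is

$$x_k^C=t_kp-q,\qquad t_k\equiv Q_k/P_k=b^Tx_k^C.$$

As a function of $\delta$, $t_k$ is the Gauss quadrature approximation to $m(\delta)$. Its poles are the $k$ Ritz values, and its weights are positive with sum 1.

### 2.2. MINRES and the outgoing iterate

The MINRES iterate $x_k$ minimizes $\|b-Bx\|$ over $\mathcal K_k$, and $r_k=b-Bx_k$. By Lemma 2.1(a), $B$ is injective on $\mathcal K_k$. Hence there is a unique $y_k\in\mathcal K_k$ with

$$(Bx)^T(By_k)=x^Tb\qquad(x\in\mathcal K_k).$$

The vector $x_k^L\equiv By_k$ is the SYMMLQ iterate [15]. We define

$$\eta_k\equiv\frac{\|r_k\|}{\|x_k^L\|},\qquad z_k\equiv x_k+i\eta_ky_k,\qquad\zeta_k\equiv b^Tz_k=\xi_k+i\nu_k .$$

MINRES already generates directions $d_1,\dots,d_k$ that span $\mathcal K_k$ and for which the $Bd_j$ are orthonormal. Thus $z_k$ costs one more stored vector and no more products with $A$; see Table 2.1.

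TABLE 2.1. *Updates at iteration $k$, starting from $x_0=y_0=x_0^L=0$.*

| MINRES | Additional work |
|---|---|
| $x_k=x_{k-1}+(b^TBd_k)\,d_k$ | $y_k=y_{k-1}+(b^Td_k)\,d_k$ |
| $\Vert r_k\Vert^2=\Vert r_{k-1}\Vert^2-(b^TBd_k)^2$ | $\Vert x_k^L\Vert^2=\Vert x_{k-1}^L\Vert^2+(b^Td_k)^2$ |

**LEMMA 2.2.** *With $w\equiv\zeta_kp-q$, the following properties hold:*

(a) $r_k=p/S_k$, $\ x_k=Up/S_k$, $\ \xi_k=p^Tq/S_k$, $\ x_k^L=\xi_kp-q\neq0$

(b) $\nu_k=\|x_k^L\|\|r_k\|$, $\ \|r_k\|^2=\nu_k\eta_k$

(c) $\|U\|\le1/\eta_k$, $\ \|x_k\|\|r_k\|\le\nu_k$

(d) $Bz_k=b+i\eta_kw$, $\ \|w\|^2=2\nu_k/\eta_k$, $\ \|z_k\|\le\|w\|$

(e) $\eta_k\le2\|A\|/k$

*Proof.* (a) By (2.1) and a dimension count, $B\mathcal K_k=\mathcal K_{k+1}\cap p^\perp$. Since $p^Tb=1$, this gives $r_k$, and Lemma 2.1(a) gives $x_k$. Next, $\xi_k=-q^TBx_k=q^Tr_k$. By (2.1), $x_k^L$ is the projection of $-q$ on $p^\perp$. It is nonzero because $p$ and $q$ are independent.

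(b) Use $b^Ty_k=\|x_k^L\|^2$.

(c) Lagrange's identity gives

$$\|U\|_F^2=\|p\|^2\|q\|^2-(p^Tq)^2=S_k\|x_k^L\|^2=\eta_k^{-2}.$$

Hence $\|x_k\|\|r_k\|\le1/(\eta_kS_k)=\nu_k$.

(d) We have $w=x_k^L+i\nu_kp$, so $i\eta_kw=i\eta_kx_k^L-r_k$ and $\|w\|^2=2\nu_k^2S_k=2\nu_k/\eta_k$. By Lemma 2.1(a), $z_k=-i\eta_kUw$.

(e) Let $\Gamma_j=(P_j,Q_j)^T(P_j,Q_j)$. The function $\det^{1/2}$ is monotone and superadditive on $2\times2$ semidefinite matrices. Therefore

$$\frac1{\eta_k}=\det\Big(\sum_{j=0}^k\Gamma_j\Big)^{1/2}\ge\frac12\sum_{j=1}^k\det(\Gamma_{j-1}+\Gamma_j)^{1/2}=\frac12\sum_{j=1}^k\frac1{\beta_j}\ge\frac k{2\|A\|}.\qquad□$$

For example, take $\alpha_j=0$ and $\beta_j=1$ for all $j$, and $\delta=0$. The outgoing solution has coordinates $i(-i)^j$ and infinite norm. For $k=2n-1$, the coordinates of $z_k$ are $(1-\lceil j/2\rceil/n)\,i(-i)^j$, $0\le j\le k$. Thus $z_k$ is the outgoing wave with a linear taper. Also $\|x_k\|^2\|r_k\|^2=(n-1)(2n-1)/(6n^2)\to1/3$.

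## 3. Resolvent analysis

For a reference value $\omega\in\mathbb C_+$, define

$$u_j=\omega P_j-Q_j,\qquad e_j=\frac{u_j}{\sqrt{2\operatorname{Im}\omega}},\qquad T_k=\sum_{j\le k}|e_j|^2,\qquad\Delta_k(\omega)=\frac1{T_k}\max_{0\le n\le k}\Big|\sum_{j\le n}e_j^2\Big|.$$

Since $\omega p-q=(\omega-\xi_k)p+x_k^L$ and $x_k^L\perp p$, we have

$$\sum_{j\le k}|u_j|^2=S_k(|\omega-\xi_k|^2+\nu_k^2),\qquad\sum_{j\le k}u_j^2=S_k(\omega-\zeta_k)(\omega-\bar\zeta_k).$$

With $d=d(\zeta_k,\omega)$, it follows that

$$T_k=\frac{\cosh d}{\eta_k},\qquad\Big|\sum_{j\le k}e_j^2\Big|=\frac{\sinh d}{\eta_k},\qquad\tanh d\le\Delta_k(\omega). \tag{3.1}$$

### 3.1. Effective absorption

We first compare $z_k$ with the solution at absorption $\eta_k$. Write $m_k\equiv m(\delta+i\eta_k)$ and $\psi_k\equiv(B-i\eta_kI)^{-1}b$. Given $c\in\mathcal H$, let $f\in L^2(\mu)$ be the real function for which $f(A)b$ is the projection of $c$ on the closure of $\bigcup_j\mathcal K_j$.

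**THEOREM 3.1.** *For all $A$, $b$, $\delta$, and $k$:*

(a) *$\cosh d(\zeta_k,m_k)\le2$. In particular, $|\zeta_k-m_k|\le3\operatorname{Im}m_k$.*

(b) *For all $c\in\mathcal H$ and $\gamma\in\mathbb R$,*

$$\big|c^T(z_k-\psi_k)-\gamma(\zeta_k-m_k)\big|^2\le8\pi\nu_k\int\Pi_{\eta_k}(\lambda-\delta)\,(f(\lambda)-\gamma)^2\,d\mu(\lambda).$$

*Proof.* (a) Take $\omega=m_k$ and $\sigma=i\eta_k$ in Lemma 2.1(b). Lemma 2.2(c) gives

$$2T_k\operatorname{Im}\omega=\|\omega p-q\|^2\le4\|\psi_k\|^2=4\operatorname{Im}\omega/\eta_k.$$

Now use (3.1) and (1.2).

(b) By Lemma 2.2(d), $(B-i\eta_kI)(z_k-\psi_k)=i\eta_k(w-z_k)$. With $c'=f(A)b-\gamma b$, the quantity to be bounded is

$$c'^T(z_k-\psi_k)=i\eta_k\big[(B-i\eta_kI)^{-1}c'\big]^T(w-z_k).$$

Apply the Cauchy–Schwarz inequality, using $\|w-z_k\|^2\le8\nu_k/\eta_k$ and the spectral theorem. □

### 3.2. The main estimate

Theorem 3.1(a) locates $\zeta_k$ only up to a bounded distance. We now show that the distance is small whenever $m$ is nearly constant at the scale $\eta_k$. The proof represents the error exactly as an integral against a kernel of Fejér type.

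**THEOREM 3.2.** *Let $\omega\in\mathbb C_+$, $s=(m-\omega)/(m-\bar\omega)$, and $h\ge0$. For all $A$, $b$, $\delta$, and $k$,*

$$\Delta_k(\omega)\le20\int_{\mathbb R}|s(\delta+\lambda+ih)|\,\Pi_{1/T_k}(\lambda)\,d\lambda+C\,L(hT_k).$$

When $h=0$, boundary values of $s$ are meant. For a matrix these have modulus 1, and one should instead take $h$ between the local eigenvalue spacing and $\eta_k$.

*Proof.* We may assume $\delta=0$. Fix $n\le k$ and put $T=T_n$. It suffices to prove

$$\Big|\sum_{j\le n}e_j^2\Big|\le20\int|s(\lambda+ih)|\,T\Pi_{1/T}(\lambda)\,d\lambda+CT\,L(hT), \tag{3.2}$$

because the right-hand side increases with $T$.

*Step 1: a transfer matrix.* Let $\sigma\in\mathbb C_+$ and $m=m(\sigma)$, and let $\psi_{(j)}=v_j^T(B-\sigma I)^{-1}b$. Define

$$F_j=m-\omega-\sigma\sum_{j'<j}u_{j'}\psi_{(j')},\qquad H_j=m-\bar\omega-\sigma\sum_{j'<j}\bar u_{j'}\psi_{(j')}.$$

Since $\bar u_{j'}u_j-u_{j'}\bar u_j=2i\operatorname{Im}\omega\,G_{j'j}$, Lemma 2.1(b) says that

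$$X_j\equiv e_jH_j-\bar e_jF_j=i\sqrt{2\operatorname{Im}\omega}\;\psi_{(j)}\qquad(j\le k).$$

Therefore $F_{j+1}=F_j+i\sigma e_jX_j$ and $H_{j+1}=H_j+i\sigma\bar e_jX_j$. In matrix form,

$$\begin{pmatrix}F_{j+1}\\H_{j+1}\end{pmatrix}=(I+i\sigma N_j)\begin{pmatrix}F_j\\H_j\end{pmatrix},\qquad N_j=\begin{pmatrix}-|e_j|^2&e_j^2\\-\bar e_j^2&|e_j|^2\end{pmatrix},$$

where $N_j^2=0$ and $\|N_j\|=2|e_j|^2$. For any starting vector, this recurrence gives

$$|H_{j+1}|^2-|F_{j+1}|^2=|H_j|^2-|F_j|^2-2\operatorname{Im}\sigma\,|X_j|^2. \tag{3.3}$$

For our starting vector, summing (3.3) yields

$$|H_{n+1}|^2-|F_{n+1}|^2=4\operatorname{Im}\omega\Big(\operatorname{Im}m-\operatorname{Im}\sigma\sum_{j\le n}|\psi_{(j)}|^2\Big)\ge0,$$

since $\|(B-\sigma I)^{-1}b\|^2=\operatorname{Im}m/\operatorname{Im}\sigma$. Each factor $I+i\sigma N_j$ is invertible, so $H_{n+1}\ne0$. Thus $\tilde s\equiv F_{n+1}/H_{n+1}$ is analytic in $\mathbb C_+$, and $|\tilde s|\le1$.

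Writing $a^\#(\sigma)=\overline{a(\bar\sigma)}$, we have

$$(I+i\sigma N_n)\cdots(I+i\sigma N_0)=\begin{pmatrix}a&g\\g^\#&a^\#\end{pmatrix}$$

for polynomials $a$ and $g$ with $a(0)=1$, $g(0)=0$, and $g'(0)=i\sum_{j\le n}e_j^2$. Applying (3.3) to the starting vector $(1,0)^T$ gives

$$|a|^2\ge1+|g^\#|^2\qquad(\operatorname{Im}\sigma\ge0).$$

Hence $\theta\equiv a^\#/a$ is a finite Blaschke product with $\theta(0)=1$. The rational function $g/a$ has no poles in $\overline{\mathbb C}_+$ and is bounded on $\mathbb R$, so it is bounded in $\mathbb C_+$. Likewise $g/a^\#$ is bounded in the lower half-plane.

The relation $\tilde s=(as+g)/(g^\#s+a^\#)$ can be rearranged as

$$E\equiv\frac ga-\theta\tilde s=-s\Big(1-\frac{g^\#}a\tilde s\Big).$$

Thus $E$ is analytic in $\mathbb C_+$, and $|E|\le2|s|\le2$.

*Step 2: an integral identity.* On $\mathbb R$ put $\kappa(\lambda)=|1-\theta(\lambda)|^2/\lambda^2$. Then $\theta\tilde s\kappa=-\tilde s(1-\theta)^2/\lambda^2$ is the boundary function of an element of $H^1(\mathbb C_+)$, so its integral is zero. Also

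$$\frac ga\,\kappa=\frac1{\lambda^2}\Big(\frac ga(2-\theta)-\frac g{a^\#}\Big).$$

The two functions in parentheses vanish at 0 and have derivative $g'(0)$ there. The first is bounded in the upper half-plane and the second in the lower. After division by $\lambda^2$, their principal-value integrals are $\pi ig'(0)$ and $-\pi ig'(0)$. Consequently

$$\int E\kappa\,d\lambda=2\pi ig'(0)=-2\pi\sum_{j\le n}e_j^2. \tag{3.4}$$

*Step 3: bounds on the kernel.* For real $\lambda$, introduce the factors of the product one at a time, in the form $I+i\lambda tN_j$ with $t$ running from 0 to 1. This amounts to replacing $e_j$ by $\sqrt t\,e_j$, so the partial products retain the properties in Step 1. Since $N_j^2=0$, the $t$-derivative of a partial product is $i\lambda N_j$ times that product. Its top left entry therefore has logarithmic derivative at most $2|\lambda||e_j|^2$ in modulus.

It follows that $|\log a(\lambda)|\le2T|\lambda|$ for the branch that vanishes at 0. Thus $\theta=e^{i\vartheta}$ with $|\vartheta(\lambda)|\le4T|\lambda|$, and $\vartheta$ is increasing because $\theta$ is a Blaschke product. This gives

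$$\kappa=\frac{2-2\cos\vartheta}{\lambda^2}\le\min\Big(16T^2,\frac4{\lambda^2}\Big)\le20\pi T\,\Pi_{1/T}(\lambda). \tag{3.5}$$

We also need $\int|\kappa'|\le CT^2$. For $|\lambda|\ge1/T$ we have $|\kappa'|\le2\vartheta'/\lambda^2+8/|\lambda|^3$, and integration by parts bounds the integral of this expression by $CT^2$. For $|\lambda|\le1/T$, write

$$\kappa=-\frac{((a-a^\#)/\lambda)^2}{aa^\#}.$$

The product formula gives $|a(\sigma)|\le e^{2T|\sigma|}$. On the disk $|\sigma|\le2/T$, the numerator and denominator are therefore polynomials bounded by $CT^2$ and $C$. Since $aa^\#\ge1$ on $\mathbb R$, Cauchy's estimate gives $|\kappa'|\le CT^3$ for $|\lambda|\le1/T$. This proves the bound on $\int|\kappa'|$.

*Step 4: conclusion.* For $h=0$, (3.2) follows from (3.4) and (3.5). For $h>0$ we have $E(\cdot+ih)=\Pi_h*E$, so

$$\int E\kappa=\int E(\lambda+ih)\kappa(\lambda)\,d\lambda+\int E\,(\kappa-\Pi_h*\kappa).$$

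The first term is bounded by (3.5) as before. By Step 3, $\|\kappa(\cdot-t)-\kappa\|_{L^1}\le CT\min(1,T|t|)$. Integration against $\Pi_h(t)$ bounds the second term by $CT\,L(hT)$. □

### 3.3. Solution norms

The quantity $\Delta_k$ also controls the size of $x_k$.

**LEMMA 3.3.** *Let $\omega=\omega_1+i\omega_2\in\mathbb C_+$ and $\Delta=\Delta_k(\omega)$.*

(a) $\big|\sqrt3\|x_k\|\|r_k\|-\nu_k\big|\le C\nu_k\Delta$.

(b) *There is an absolute constant $C$ such that $\|x_{k+1}\|>\|x_k\|$ whenever $k+1<\ell$, $P_{k+1}\ne0$, and $\Delta\,(1+|\omega_1-t_{k+1}|/\omega_2)\le1/C$.*

*Proof.* If $\Delta>1/2$, then (a) follows from Lemma 2.2(c) and (b) is vacuous. Suppose $\Delta\le1/2$. Write $S=S_k$, $R_j=\operatorname{Re}u_j$, and $R=(R_j)_{j\le k}$. In this proof, the constants in $O(\cdot)$ are absolute.

We have $u_j^2=R_j^2-\omega_2^2P_j^2+2i\omega_2R_jP_j$. The sum $N=\sum_{j\le k}|u_j|^2$ satisfies $N\le2\omega_2^2S+\Delta N$, so $N\le4\omega_2^2S$. Hence for all $n\le k$,

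$$\sum_{j\le n}(R_j^2-\omega_2^2P_j^2)=O(\Delta\omega_2^2S),\qquad\sum_{j\le n}R_jP_j=O(\Delta\omega_2S),\qquad P_n^2=O(\Delta S). \tag{3.6}$$

The last bound holds because $u_n^2$ is a difference of two partial sums.

Since $G_{nj}=R_nP_j-P_nR_j$, Lemma 2.2(a) gives

$$v_n^Tx_k=\phi_nR_n-\frac{P_n}S\sum_{n<j\le k}R_jP_j,\qquad\phi_n\equiv1-\frac{S_n}S.$$

The second terms form a vector of norm $O(\Delta\omega_2\sqrt S)$. The weights $\phi_n$ decrease within $[0,1]$. For $\varrho=1,2$, summation by parts and (3.6) give

$$\sum_n\phi_n^\varrho R_n^2=\omega_2^2\sum_n\phi_n^\varrho P_n^2+O(\Delta\omega_2^2S),\qquad\sum_n\phi_nR_nP_n=O(\Delta\omega_2S).$$

Moreover, $\sum_n\phi_n^\varrho P_n^2/S$ is a Riemann sum for $\int_0^1(1-t)^\varrho dt$ with mesh $O(\Delta)$. Therefore

$$\|x_k\|^2=\omega_2^2S\big(\tfrac13+O(\Delta)\big),\qquad x_k^TR=\omega_2^2S\big(\tfrac12+O(\Delta)\big),\qquad x_k^Tp=O(\Delta\omega_2S). \tag{3.7}$$

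By (3.1) and (1.2), $\nu_k=\omega_2(1+O(\Delta))$ and $\nu_k\ge\omega_2/\sqrt3$. This proves (a).

For (b), Lemma 2.2(a) gives $S_{k+1}x_{k+1}-Sx_k=P_{k+1}(P_{k+1}R-R_{k+1}p)$, that is,

$$S_{k+1}(x_{k+1}-x_k)=P_{k+1}^2\big(R-x_k-(\omega_1-t_{k+1})p\big).$$

By (3.7), the inner product of the right-hand side with $x_k$ is

$$P_{k+1}^2\,\omega_2^2S\Big(\tfrac16+O\big(\Delta(1+|\omega_1-t_{k+1}|/\omega_2)\big)\Big).$$

This is positive under the hypothesis, and $\|x_{k+1}\|^2-\|x_k\|^2\ge2x_k^T(x_{k+1}-x_k)$. □

Part (b) says that once $\Delta$ is small, the MINRES norm can fail to increase only at a step where CG breaks down or has a large spike.

## 4. Convergence results

### 4.1. Arbitrary spectra

We can now prove the main theorem.

**THEOREM 4.1.** *Suppose $\ell=\infty$.*

(a) *If $\omega=m(\delta+i0)$ exists and is finite, then $\zeta_k\to\omega$ and $\|x_k\|\|r_k\|\to\pi\rho(\delta)/\sqrt3$. If also $\rho(\delta)>0$, then $\Delta_k(\omega)\to0$.*

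(b) *For every $c\in\mathcal H$ and almost every $\delta$,*

$$\lim_{k\to\infty}c^Tz_k=\lim_{\tau\downarrow0}c^T(A-(\delta+i\tau)I)^{-1}b.$$

*In particular, $c^Tx_k$ converges to the real part of this limit. The exceptional set may depend on $c$.*

*Proof.* (a) By Lemma 2.2(e), $\eta_k\to0$, so $m_k\to\omega$. If $\omega$ is real, the claims follow from Theorem 3.1(a) and Lemma 2.2(c).

Suppose $\operatorname{Im}\omega>0$. By Theorem 3.1(a) and (3.1), $1\le T_k\eta_k\le3$ for large $k$, and then $\Pi_{1/T_k}\le3\Pi_{\eta_k}$. Theorem 3.2 with $h=\varepsilon\eta_k$ gives

$$\Delta_k(\omega)\le60\int|s(\delta+\eta_k(\lambda+i\varepsilon))|\,\Pi_1(\lambda)\,d\lambda+C\,L(3\varepsilon).$$

The bounded analytic function $s$ has vertical limit 0 at $\delta$. By Lindelöf's theorem it has nontangential limit 0, so the integral tends to zero by dominated convergence. As $\varepsilon>0$ is arbitrary, $\Delta_k(\omega)\to0$. Now apply (3.1) and Lemma 3.3(a).

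(b) Take a finite-valued Borel representative of $f$. By Fatou's theorem, the following hold for almost every $\delta$. The limit $m(\delta+i0)$ and the limit on the right of (b) exist and are finite, and for every rational $\gamma$,

$$\int\Pi_\tau(\lambda-\delta)(f(\lambda)-\gamma)^2d\mu(\lambda)\to(f(\delta)-\gamma)^2\rho(\delta)\qquad(\tau\downarrow0).$$

For such $\delta$, part (a) gives $\zeta_k-m_k\to0$ and $\nu_k\to\pi\rho(\delta)$. Theorem 3.1(b) then yields

$$\limsup_k|c^T(z_k-\psi_k)|\le\sqrt8\,\pi\rho(\delta)\,|f(\delta)-\gamma|.$$

Let $\gamma\to f(\delta)$. □

Let $\Sigma$ be the bounded set of shifts at which $m(\delta+i0)$ is finite and $\rho(\delta)>0$. For $\delta\in\Sigma$ we have $\int(\lambda-\delta)^{-2}d\mu=\infty$, so (1.1) has no solution in $\mathcal H$. The next theorem compares the two solvers there.

**THEOREM 4.2.** *Suppose $\ell=\infty$.*

(a) *For almost every $\delta\in\Sigma$, CG diverges: no interval of length less than $2\pi\rho(\delta)$ contains all but finitely many of the values $b^Tx_k^C$.*

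(b) *For every $\delta\in\Sigma$, MINRES has $\|r_k\|\to0$ and*

$$\|x_k\|\sim\frac{\pi\rho(\delta)}{\sqrt3\,\|r_k\|},\qquad\frac{\|r_k\|}{\|x_k\|}\sim\sqrt3\,\eta_k,\qquad\lim_{j\to\infty}\ \sup_{k\ge j}\frac{\|x_j\|}{\|x_k\|}=1.$$

(c) *The set of $\delta\in\Sigma$ for which $\|x_{k+1}\|\le\|x_k\|$ has measure tending to zero as $k\to\infty$. At the other shifts in $\Sigma$, the backward error decreases at that step.*

*Proof.* Part (b) follows from Theorem 4.1(a), the identity $\|r_k\|^2=\nu_k\eta_k$, and the monotonicity of $\|r_k\|$.

For (a), discard the countably many shifts at which some $P_j$ vanishes. With $t_0=0$, Lemma 2.2 gives

$$\nu_k^2=\min_t\frac1{S_k}\sum_{j\le k}P_j^2(t-t_j)^2 .$$

Here $S_k\to\infty$. If all but finitely many $t_j$ lie in an interval of length $D$, taking $t$ to be its midpoint gives $\pi\rho(\delta)=\lim\nu_k\le D/2$.

For (c) we use Boole's identity [14]: if positive weights $w_j$ sum to 1 and the $\lambda_j$ are real, then the set where $|\sum_jw_j/(\lambda_j-\delta)|>M$ has measure $2/M$. Thus $|t_{k+1}|\le M$ outside a set of measure $2/M$, for every $k$. On $\Sigma$, with $\omega=m(\delta+i0)$, we have $\Delta_k(\omega)\to0$ pointwise. Hence $\Delta_k(\omega)(1+|\omega_1-t_{k+1}|/\omega_2)\to0$ in measure on $\Sigma$, and Lemma 3.3(b) applies. The last statement follows from $\|r_{k+1}\|\le\|r_k\|$. □

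### 4.2. Rates of convergence

In scattering theory one usually knows that a weighted resolvent is Hölder continuous up to the real axis. This holds, for example, for discrete Schrödinger operators with suitably decaying potentials, away from thresholds and eigenvalues [4]. Such a hypothesis gives convergence at a specified shift.

**THEOREM 4.3.** *Let $W$ be a bounded operator from $\mathcal H$ to a real Hilbert space, and let $b=W^Tb_0$. Suppose that $\mathcal R(\sigma)=W(A-\sigma I)^{-1}W^T$ is Hölder continuous in norm, with exponent $\alpha\in(0,1)$, on a half-disk in $\mathbb C_+$ centered at $\delta$. Suppose also that $\rho(\delta)>0$. Then*

$$|\zeta_k-m(\delta+i0)|+\big|\sqrt3\|x_k\|\|r_k\|-\pi\rho(\delta)\big|=O(\eta_k^\alpha)=O(k^{-\alpha}).$$

*If $\alpha<1/2$, then also $\|Wz_k-\mathcal R(\delta+i0)b_0\|=O(\eta_k^\alpha)$.*

The choice $W=b^T$ shows that the first estimate needs only Hölder continuity of $m$ near $\delta$. The rest of the spectrum is arbitrary.

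*Proof.* Take $\omega=m(\delta+i0)$. Then $|s(\delta+\lambda)|=O(|\lambda|^\alpha)$ near $\lambda=0$, and $|s|\le1$ elsewhere. Theorem 3.2 with $h=0$ gives $\Delta_k(\omega)=O(T_k^{-\alpha})=O(\eta_k^\alpha)$. The first estimate follows from (3.1) and Lemma 3.3(a).

For the second, let $c=W^Tc_0$ with $\|c_0\|\le1$. By Stieltjes inversion, on a fixed interval around $\delta$ the measures $\mu$ and $f\,d\mu$ have the densities $\rho(\lambda)$ and $\pi^{-1}\operatorname{Im}c_0^T\mathcal R(\lambda+i0)b_0$. Shrink the interval so that $\rho$ is bounded below. Then $f$ is bounded and $\alpha$-Hölder there, uniformly in $c_0$. Also $\int f^2d\mu\le\|W\|^2$.

With $\gamma=f(\delta)$, the integral in Theorem 3.1(b) is therefore $O(\eta_k^{2\alpha})+O(\eta_k)$. Since $\zeta_k-m_k=O(\eta_k^\alpha)$, we obtain $c_0^TW(z_k-\psi_k)=O(\eta_k^\alpha)$ uniformly in $c_0$. Finally, $W\psi_k=\mathcal R(\delta+i\eta_k)b_0$ is within $O(\eta_k^\alpha)$ of $\mathcal R(\delta+i0)b_0$. □

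#### 4.2.1. Could another Lanczos method do better?

After $k$ steps we know $\alpha_0,\dots,\alpha_{k-1}$ and $\beta_1,\dots,\beta_k$. Two classical constructions show that this information supports neither a better exponent nor a substantially smaller absorption.

**PROPOSITION 4.4.**

(a) *Let $0<\alpha<1$. For each $k$ there are two problems with $\|A\|=1$ and the same first $k$ Lanczos steps whose values of $m(0+i0)$ differ by at least $2(2k+2)^{-\alpha}$. They satisfy the hypotheses of Theorem 4.3 at $\delta=0$ with $W=b^T$, uniformly in $k$.*

(b) *For any $A$, $b$, $\delta$, $k$, and $0<\tau\le\eta_k/2$, consider all symmetric matrices and starting vectors having the same first $k$ Lanczos steps. Their values of $m(\delta+i\tau)$ form a set of diameter at least $\nu_k\eta_k/(4\tau)$.*

*Proof.* (a) Put $n=2k+2$. Let $A$ be multiplication by $\lambda$, with $b=1$, in $L^2(\mu_\pm)$, where

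$$d\mu_\pm=\big(1\pm n^{-\alpha}\cos(n\arccos\lambda)\big)\frac{d\lambda}{\pi\sqrt{1-\lambda^2}}\qquad(|\lambda|<1).$$

The moments agree through order $2k+1$. On $[-\frac12,\frac12]$ the densities are uniformly positive and uniformly $\alpha$-Hölder. By the Plemelj–Privalov theorem, the functions $m_\pm$ are uniformly $\alpha$-Hölder near 0. The values $\pi\rho_\pm(0)$ differ by $2n^{-\alpha}$.

(b) Complete the known coefficients to a tridiagonal matrix of order $k+1$ with an arbitrary last diagonal entry. Let $\tilde p$ be the vector $p$ evaluated at the shift $\delta+i\tau$. The values $m(\delta+i\tau)$ fill, apart from one point, the Weyl circle, whose diameter is $1/(\tau\|\tilde p\|^2)$ [1, Ch. 1]. The argument of Lemma 2.1(b) gives $p=(I+i\tau U^T)\tilde p$. Hence $\|\tilde p\|^2\le4S_k=4/(\nu_k\eta_k)$. □

### 4.3. Symmetric matrices

For a matrix, $m(\delta+i\tau)$ changes character as $\tau$ passes through the eigenvalue spacing, so the limiting laws cannot be expected at every scale. We show that, on average over the shift, they fail at a number of scales that is bounded independently of the matrix.

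Call iteration $k$ *$\varepsilon$-exceptional* at $\delta$ if

$$|\zeta_k-m_k|+\big|\sqrt3\|x_k\|\|r_k\|-\operatorname{Im}m_k\big|>\varepsilon(1+|m_k|^2).$$

Let $\mathcal N_\varepsilon(\delta)$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain $\eta_k$ for some such $k$.

**THEOREM 4.5.** *For every bounded symmetric $A$, of any dimension, and every unit vector $b$:*

(a) *$\int_{\mathbb R}\mathcal N_\varepsilon(\delta)\,d\delta\le C\varepsilon^{-2}\log(1/\varepsilon)$ for $0<\varepsilon<1/2$.*

(b) *For $c\in\mathcal H$ and $M>0$, the set of $\delta$ with $\sup_{k<\ell}|c^Tz_k|>M$ has measure at most $C\|c\|/M$.*

*Proof.* (a) Put $\hat m=m/(1-im)$. This function is bounded and satisfies $|\hat m|^2\le\operatorname{Im}\hat m$. Since $-i\tau\hat m(i\tau)\to1$ as $\tau\to\infty$, it is the Cauchy transform of a probability measure. Hence

$$\Phi(\tau)\equiv\int|\hat m(\lambda+i\tau)|^2d\lambda\le\pi.$$

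Fix $n\ge1$. For $j\in\mathbb Z$, put $\tau=2^j$, $h=2^{-n}\tau$, $\omega=m(\delta+i(\tau+h))$, and $\hat\omega=\omega/(1-i\omega)$. Define

$$V_j(\delta)=\int|\hat m(\lambda+ih)-\hat\omega|^2\,\Pi_\tau(\lambda-\delta)\,d\lambda.$$

The Poisson formula shows that $V_j$ is a variance, and that $\int V_j\,d\delta=\Phi(h)-\Phi(\tau+h)$. The same identity for arbitrary $\tau,h>0$ shows that $\Phi$ is nonincreasing. Therefore

$$\sum_j\int V_j\,d\delta\le\sum_j\big(\Phi(2^{j-n})-\Phi(2^{j+1})\big)\le(n+1)\pi. \tag{4.1}$$

Suppose $\tau\le\eta_k<2\tau$. The Schwarz–Pick lemma gives $d(m_k,\omega)\le\log2$, so $d(\zeta_k,\omega)\le C$ by Theorem 3.1(a). Thus the ratios $\nu_k/\operatorname{Im}\omega$ and $|m_k+i|/|\omega+i|$, and the product $T_k\tau$, lie between positive absolute constants.

For any value of $m$ in $\mathbb C_+$ we have

$$|m-\omega|=|\hat m-\hat\omega|\,|m+i|\,|\omega+i|,\qquad|m+i|\le|m-\bar\omega|+|\omega+i|\le\frac{2|m-\bar\omega||\omega+i|}{\operatorname{Im}\omega}.$$

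Hence $|s|\operatorname{Im}\omega\le2|\omega+i|^2|\hat m-\hat\omega|$. Theorem 3.2 and the Cauchy–Schwarz inequality now give

$$\Delta_k(\omega)\operatorname{Im}\omega\le C|\omega+i|^2\big(V_j^{1/2}+L(2^{-n})\big).$$

By (3.1) and Lemma 3.3(a), the right-hand side, with a larger $C$, bounds both $|\zeta_k-\omega|$ and $|\sqrt3\|x_k\|\|r_k\|-\nu_k|$. Since $\Pi_{\eta_k-h}\le2\Pi_\tau$, the Poisson formula also gives $|\hat m(\delta+i\eta_k)-\hat\omega|\le2V_j^{1/2}$. Thus $|m_k-\omega|\le C|\omega+i|^2V_j^{1/2}$.

Altogether, the left-hand side in the definition of an exceptional iteration is at most

$$C(1+|m_k|^2)\big(V_j^{1/2}+L(2^{-n})\big).$$

Choose $n=O(\log(1/\varepsilon))$ so that $C\,L(2^{-n})\le\varepsilon/2$. Every interval counted by $\mathcal N_\varepsilon(\delta)$ then has $V_j(\delta)\ge\varepsilon^2/(4C^2)$, and (4.1) completes the proof.

(b) Assume $\|c\|=1$. Theorem 3.1 with $\gamma=0$ bounds $|c^Tz_k|$ by a constant times the sum of the moduli of three Cauchy transforms at $\delta+i\eta_k$. They are the transforms of $f\,d\mu$, $d\mu$, and $f^2d\mu$, each of total variation at most 1. For such a measure, the supremum of the modulus of its Cauchy transform over $\delta+i\tau$, $\tau>0$, exceeds $M$ on a set of measure at most $C/M$. This is the weak-type inequality for the Hardy–Littlewood maximal function and the maximal Hilbert transform [16]. □

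The error in (a) is additive. The theorem is therefore informative about $\|x_k\|$ when $\operatorname{Im}m(\delta+i\tau)$ stays away from zero over many scales, which is the case of a dense spectrum.

## 5. Conclusions

On a positive-definite system, CG and MINRES approach the same solution and differ in which error they reduce sooner. Inside an absolutely continuous spectrum, MINRES has a limit and CG does not. Table 5.1 summarizes the comparison.

TABLE 5.1. *CG and MINRES on $(A-\delta I)x=b$, for $\ell=\infty$ and almost every $\delta$ with $\rho(\delta)>0$.*

| Quantity | Behavior | Result |
|---|---|---|
| CG: $b^Tx_k^C$ | diverges | Thm 4.2(a) |
| MINRES: $c^Tx_k$, $c$ fixed | tends to the standing-wave value | Thm 4.1(b) |
| MINRES: $c^Tz_k$, $c$ fixed | tends to the outgoing value | Thm 4.1(b) |
| MINRES: $\Vert x_k\Vert\,\Vert r_k\Vert$ | tends to $\pi\rho(\delta)/\sqrt3$ | Thm 4.1(a) |
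| MINRES: $\Vert r_k\Vert/\Vert x_k\Vert$ | asymptotic to $\sqrt3\,\eta_k$ | Thm 4.2(b) |

In this setting the solution norm inherits its near-monotonicity from the residual norm, and the backward error measures the absorption that MINRES has implicitly introduced. These statements are exact-arithmetic counterparts of the observations in [7]. We have not analyzed rounding errors, and we do not derive the particular percentages reported there. It also remains open whether the weighted-norm estimate of Theorem 4.3 extends to $1/2\le\alpha<1$.
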